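# BAIRE-GENERIC DIRECTIONAL DIFFERENTIABILITY OF THE OPTIMAL VALUE FUNCTION UNDER THE MANGASARIAN–FROMOVITZ CONDITION

Claude

*Autonomous unpublished manuscript*

Nonlinear programming problems are considered whose data are twice continuously differentiable in the variables and in any finite number of parameters. It is shown that for a residual set of data in the Whitney topology, and for all parameter values at once, each local minimizer satisfying the Mangasarian–Fromovitz condition either has linearly independent active gradients or satisfies the second-order sufficient condition. If such data are inf-bounded, the optimal value is directionally differentiable and semismooth wherever optimal solutions exist and all satisfy the Mangasarian–Fromovitz condition. The derivatives are given by a second-order minimax formula; for once differentiable data the generic formula is that of Gol'shtein. Corresponding results are proved for every finite order of smoothness and every closed semialgebraic constraint set. Examples show that in the twice differentiable case neither half of the alternative can be omitted, and that 'residual' cannot be replaced by 'open and dense'.

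*Key words:* Marginal Values, Parametric Optimization, Generic Properties, Second-Order Optimality Conditions, Semismoothness.

## 1. Introduction

Let $V$ be an open subset of $\mathbb R^d$. With each $v\in V$ we associate the problem

$$\text{minimize } f_0(v,x)\ \text{ over } x\in\mathbb R^n \text{ subject to } f_i(v,x)\begin{cases}\le 0&\text{for } i=1,\dots,s,\\ =0&\text{for } i=s+1,\dots,m.\end{cases}\tag{$P_v$}$$

The functions $f_i$ are of class $C^r$ on $V\times\mathbb R^n$, where $1\le r<\infty$; the main case is $r=2$. We write $p(v)$ for the optimal value and $X(v)$ for the set of optimal solutions. The question is whether the one-sided derivatives

$$p'(v;k)=\lim_{k'\to k,\ t\downarrow0}\frac{p(v+tk')-p(v)}{t}\tag{1.1}$$

exist, and how they are related to Lagrange multipliers. Derivatives will always be meant in this *Hadamard sense*.

Put $F=(f_1,\dots,f_m)$ and $f=(f_0,F)$. The constraints read $F(v,x)\in K$ with $K=\mathbb R^s_-\times\{0\}$, and their violation is measured by $g(v,x)=\operatorname{dist}(F(v,x),K)$. Following Rockafellar [19], we call $f$ *inf-bounded* if, given $\bar v\in V$ and $\alpha\in\mathbb R$, some $\varepsilon>0$ makes the set

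$$\{(v,x)\mid |v-\bar v|\le\varepsilon,\ f_0(v,x)\le\alpha,\ g(v,x)\le\varepsilon\}\tag{1.2}$$

bounded. Then $X(v)$ is nonempty and compact whenever $(P_v)$ is feasible.

The Lagrangian is $l(v,x,y)=f_0(v,x)+y\cdot F(v,x)$. For feasible $x$, let $I(v,x)$ be the set of indices $i\ge1$ with $f_i(v,x)=0$. The multiplier set $Y^1(v,x)$ consists of the vectors $y$ satisfying $\nabla_xl(v,x,y)=0$ and

$$y_i\ge0\ \text{ for } i\le s,\qquad y_i=0\ \text{ for } i\notin I(v,x).\tag{1.3}$$

The critical cone $W(v,x)$ consists of the vectors $w$ satisfying

$$\nabla_xf_i(v,x)\cdot w\begin{cases}\le0&\text{for } i=0\text{ and for } i\in I(v,x),\ i\le s,\\ =0&\text{for } i>s.\end{cases}\tag{1.4}$$

Three familiar conditions at $x$ will concern us.

- **(MF)** No nonzero $y$ satisfies (1.3) and $\nabla_xF(v,x)^{\mathsf T}y=0$. This is the Mangasarian–Fromovitz condition.
- **(LI)** The gradients $\nabla_xf_i(v,x)$, $i\in I(v,x)$, are linearly independent.
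- **(SO)** For each nonzero $w\in W(v,x)$ there is a $y\in Y^1(v,x)$ with $w\cdot\nabla^2_{xx}l(v,x,y)w>0$.

For convex programs satisfying (MF), Gol'shtein [11] obtained the formula

$$p'(v;k)=\min_{x\in X(v)}\ \max_{y\in Y^1(v,x)}\nabla_vl(v,x,y)\cdot k.\tag{1.5}$$

It was carried over to nonconvex programs under (LI) by Gauvin and Tolle [10] and Gauvin and Dubeau [8]. Nonunique multipliers were admitted by Janin [15] under a constant rank condition, and by Rockafellar [19] under the hypothesis that the multipliers in the relative interior of $Y^1(v,x)$ yield local saddle points of the augmented Lagrangian. Later work [1, 6, 9, 21] weakened the second-order hypothesis to (SO), at the price of a different formula. See [7, Chapter 4] for this theory and [2] for more recent sufficient conditions. Some hypothesis beyond (MF) is needed, since the limit (1.1) can fail to exist.

Do these hypotheses cover a typical problem? At *almost every* parameter value they do [16, 22]. But a Lipschitz function has a gradient almost everywhere, and one-sided derivatives are needed precisely at the remaining values. Descriptions of generic problems at *every* parameter value have relied on classifying singularities. This was done for $d=1$ by Jongen, Jonker and Twilt [17], and for constraint systems with $d\le4$ in [12]. In the negative direction, Jiang, He, Hong and Zhang [16] have shown that failure of (LI) at some parameter value can survive all small perturbations, as can failure of a uniform version of (SO).

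We shall prove that, although neither condition is generic by itself, the two together generically account for every minimizer satisfying (MF), however many parameters there are.

Let $\mathscr C^r$ be the space of all data $f$ of class $C^r$, with the Whitney topology. A basic neighborhood of $f$ consists of the $\tilde f$ such that $\tilde f-f$ and its derivatives through order $r$ are smaller in norm than a prescribed positive continuous function of $(v,x)$. A set is *residual* if it includes a countable intersection of open dense sets. Residual sets are dense [13, Chapter 2, Theorem 4.4]. The inf-bounded data form an open set, since a change of size at most $1/(1+|x|)$ preserves the property.

**Theorem 1.** *For any $d,n,s,m$, there is a residual subset of $\mathscr C^2$ whose members $f$ have the following properties for every $v\in V$.*

(a) *Each locally optimal solution to $(P_v)$ that satisfies* (MF) *also satisfies* (LI) *or* (SO).

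(b) *Suppose $f$ is inf-bounded, $(P_v)$ is feasible, and* (MF) *holds at every $x\in X(v)$. Then $p$ is semismooth at $v$, the derivatives* (1.1) *exist and are finite, and for every $k\in\mathbb R^d$*

$$p'(v;k)=\min_{\substack{x\in X(v)\\ w\in W(v,x)}}\ \max_{y\in Y^1(v,x)}\Big[\nabla_vl(v,x,y)\cdot k+\tfrac12\,w\cdot\nabla^2_{xx}l(v,x,y)w\Big].\tag{1.6}$$

*Semismoothness* [18] means that $p$ is Lipschitz near $v$ and that $\pi^j\cdot k\to p'(v;k)$ whenever $t_j\downarrow0$, $k^j\to k$, and $\pi^j$ belongs to the Clarke generalized gradient $\partial p(v+t_jk^j)$.

With one derivative fewer, Gol'shtein's formula itself is generic.

**Theorem 2.** *For any $d,n,s,m$, there is a residual subset of $\mathscr C^1$ whose members have the following properties for every $v\in V$. Each locally optimal solution $x$ satisfying* (MF) *satisfies* (LI) *or has $W(v,x)=\{0\}$. Under the hypotheses of Theorem* 1(b), *$p$ is semismooth at $v$ and* (1.5) *holds.*

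Formula (1.6) is known when (SO) holds at every optimal solution [6, 7]. What is new is the alternative in (a), which makes the second-order hypothesis generically unnecessary. It cannot be obtained by showing that doubly degenerate points do not occur: stationary points violating both (LI) and (SO) can persist under all small perturbations (Example 1 in Section 5). We arrange instead that they are not minimizers.

The set where (LI) fails depends only on the constraints. On any compact set, the constraints can be approximated by ones for which that set lies in countably many smooth graphs $x=\xi(v)$. We subtract from the objective a small multiple of $|x-\xi(v)|^2$, cut off very near the graph so that no derivative on the graph changes. This destroys the minimality of the points on the graph that lack quadratic growth, and Baire's theorem handles all the graphs together. The idea that higher singularities can be removed by perturbations small only in a weak norm is familiar in topology, for instance from Igusa [14], but no result of that theory is used.

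These are statements about category, for a fixed finite order of smoothness. No claim is made about $C^\infty$-generic data or about genericity in the sense of measure.

## 2. Results of arbitrary order

From now on $K$ may be any nonempty closed semialgebraic subset of $\mathbb R^m$, and $(P_v)$ is the problem of minimizing $f_0(v,x)$ subject to $F(v,x)\in K$. This admits semidefinite, second-order cone, complementarity and rank constraints. The setting of Section 1 will be called the *standard case*. In the definitions of $Y^1(v,x)$ and (MF), condition (1.3) is replaced by $y\in N_K(F(v,x))$, where $N_K$ is the limiting normal cone [20, Definition 6.3].

Let $x$ be feasible for $(P_v)$. We call $x$ *nondegenerate* if

$$y\in\operatorname{span}N_K(F(v,x)),\quad \nabla_xF(v,x)^{\mathsf T}y=0\quad\Longrightarrow\quad y=0,\tag{2.1}$$

and *degenerate* otherwise. In the standard case (2.1) is (LI). We say that $x$ has *growth of order $r$* if, for some $c>0$ and all $h$ near $0$,

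$$\max\{f_0(v,x+h)-f_0(v,x),\ g(v,x+h)\}\ge c|h|^r.\tag{2.2}$$

Finally, $x$ is a *calm minimizer* if it is an unconstrained local minimizer of $f_0(v,\cdot)+\kappa g(v,\cdot)$ for some $\kappa\ge0$. A locally optimal solution satisfying (MF) is calm, because near it the distance to the feasible set is bounded by a multiple of $g$ [20, Example 9.44].

Let us say that $f$ satisfies the *alternative of order $r$* if, for every $v\in V$, every calm minimizer in $(P_v)$ is nondegenerate or has growth of order $r$. The next two theorems are proved in Section 3.

**Theorem 3.** *For each integer $r\ge1$, the data satisfying the alternative of order $r$ form a residual subset of $\mathscr C^r$.*

For many constraint systems only the objective has to be varied.

**Theorem 4.** *Let $F$ be a polynomial mapping such that, for each $v\in V$, only finitely many feasible points are degenerate. Then for each integer $r\ge1$, the functions $f_0$ for which $(f_0,F)$ satisfies the alternative of order $r$ form a residual subset of $C^r(V\times\mathbb R^n)$ in the Whitney topology.*

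To state the consequences for $p$, let

$$\bar p(u,v)=\inf\{f_0(v,x)\mid F(v,x)+u\in K\},$$

and call $v$ a *Lipschitz point* if $\bar p$ is finite and Lipschitz continuous near $(0,v)$. If $f$ is inf-bounded and $(P_v)$ is feasible, then $v$ is a Lipschitz point when (MF) holds throughout $X(v)$; see [8] and [20, Corollary 10.14]. In the standard case with $r\ge2$, Rockafellar's weaker second-order constraint qualification may be used in place of (MF) [19, proof of Theorem 5].

Given $v$, $k$ and a feasible $x$, let $T_0(h)$ and $T(h)$ be the Taylor polynomials of degree $r$ of $f_0(v,x+h)$ and $F(v,x+h)$ at $h=0$. Put

$$a_0=\nabla_vf_0(v,x)\cdot k,\qquad a=\nabla_vF(v,x)k,$$

$$e_\tau(t,h)=\max\{T_0(h)-T_0(0)+ta_0-t\tau,\ 0\}+\operatorname{dist}(T(h)+ta,K).\tag{2.3}$$

A number $\tau$ is *attainable at $x$* if there are sequences $t_j\downarrow0$ and $h^j$ with

$$|h^j|^r=O(t_j),\qquad e_\tau(t_j,h^j)=o(t_j).\tag{2.4}$$

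Denote by $q^r(v,x;k)$ the infimum of the attainable numbers. It depends only on derivatives of the data at $(v,x)$ of order at most $r$.

**Theorem 5.** *Let $f\in\mathscr C^r$ be inf-bounded, and let $v$ be a Lipschitz point. Suppose each $x\in X(v)$ is nondegenerate or has growth of order $r$. Then the derivatives* (1.1) *exist, each $p'(v;k)$ is attainable at some $x\in X(v)$, and*

$$p'(v;k)=\min_{x\in X(v)}q^r(v,x;k).\tag{2.5}$$

*Furthermore, let $v^j=v+t_jk^j$ with $t_j\downarrow0$ and $k^j\to k$. For any $x^j\in X(v^j)$ and any bounded sequence $y^j\in Y^1(v^j,x^j)$,*

$$\nabla_vl(v^j,x^j,y^j)\cdot k\to p'(v;k).\tag{2.6}$$

*In particular $p$ is semismooth at $v$.*

This is proved in Section 4.

**Corollary.** *Let $f$ be an inf-bounded member of the residual set in Theorem* 3. *Then the conclusions of Theorem* 5 *hold at every Lipschitz point. Moreover, let $v(\cdot)$ be a curve of Lipschitz points. At all but countably many of the times $t$ where $v(\cdot)$ and $p(v(\cdot))$ are both differentiable,*

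$$\frac{d}{dt}p(v(t))=\nabla_vl(v(t),x,y)\cdot\dot v(t)\quad\text{for all } x\in X(v(t)),\ y\in Y^1(v(t),x).\tag{2.7}$$

**Proof.** Optimal solutions at a Lipschitz point are calm, by (4.1) below. This gives the first assertion.

Suppose (2.7) fails at uncountably many such times, and for each of them choose an offending pair $(x_t,y_t)$. An uncountable subset of a Euclidean space contains a limit point of itself. Hence one of the triples $(t,x_t,y_t)$ is the limit of others, with times $t_j$ all on one side of $t$. Then $v(t_j)=v(t)+|t_j-t|k^j$, where $k^j\to k=\pm\dot v(t)$. By (2.6) and (1.1),

$$\nabla_vl(v(t),x_t,y_t)\cdot k=p'(v(t);k)=\pm\frac d{dt}p(v(t)),$$

a contradiction. □

On an absolutely continuous curve, (2.7) therefore holds almost everywhere. Bolte, Pauwels and Traoré [5] obtained that conclusion for definable data under (MF).

For the two lowest orders, $q^r$ can be expressed by multipliers. The computation is the classical one (cf. [7]).

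**Proposition.** *In the standard case, suppose $Y^1(v,x)\ne\emptyset$. For $r=1$, a number $\tau$ is attainable at $x$ if and only if*

$$\sup_{y\in Y^1(v,x)}\nabla_vl(v,x,y)\cdot k\le\tau.\tag{2.8}$$

*For $r=2$, it is attainable if and only if some $w\in W(v,x)$ satisfies*

$$\sup_{y\in Y^1(v,x)}\Big[\nabla_vl(v,x,y)\cdot k+\tfrac12\,w\cdot\nabla_{xx}^2l(v,x,y)w\Big]\le\tau.\tag{2.9}$$

**Proof.** Assume (2.4). Any $y\in Y^1(v,x)$ satisfies $y\cdot(z-T(0))\le|y|\operatorname{dist}(z,K)$ for all $z$. Therefore

$$\big[T_0(h^j)-T_0(0)+y\cdot(T(h^j)-T(0))\big]+t_j\nabla_vl(v,x,y)\cdot k\le t_j\tau+o(t_j).$$

For $r=1$ the bracket vanishes, and (2.8) follows. For $r=2$ it equals $\frac12h^j\cdot\nabla^2_{xx}l(v,x,y)h^j$. Any cluster point $w$ of $h^j/\sqrt{t_j}$ then satisfies (2.9), and division of $e_\tau(t_j,h^j)$ by $\sqrt{t_j}$ shows that $w\in W(v,x)$.

Conversely, assume (2.9) and put $\omega_i=a_i+\frac12w\cdot\nabla^2_{xx}f_i(v,x)w$ for $i=0,\dots,m$. Linear programming duality provides a vector $w'$ with

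$$\omega_0+\nabla_xf_0(v,x)\cdot w'\le\tau,\qquad \omega_i+\nabla_xf_i(v,x)\cdot w'\begin{cases}\le0&\text{for } i\in I(v,x),\ i\le s,\\=0&\text{for } i>s.\end{cases}$$

Then $h^j=\sqrt{t_j}\,w+t_jw'$ satisfies (2.4). For $r=1$, argue in the same way with $\omega_i=a_i$ and $h^j=t_jw'$. □

**Proof of Theorems 1 and 2.** Take the residual sets of Theorem 3 for $r=2$ and $r=1$. A locally optimal $x$ satisfying (MF) is calm, so it satisfies (LI) or (2.2).

For $r=1$, (2.2) forces $W(v,x)=\{0\}$. For $r=2$, it implies that $x$ remains locally optimal when $c|\cdot-x|^2$ is subtracted from the objective. The second-order necessary condition under (MF) says that on each critical direction some multiplier makes the Hessian of the Lagrangian nonnegative [7, Section 3.2]. Applied to the modified objective, it gives (SO).

The assertions about $p$ follow from the Corollary and the Proposition, since $Y^1(v,x)$ is nonempty and compact under (MF). □

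## 3. Perturbation of the data

We use the standard properties of semialgebraic sets in [3]: quantifier elimination, dimension theory, cylindrical decomposition into analytic cells, analytic curve selection and Whitney stratification. Fix a Whitney stratification of $K$ into finitely many semialgebraic manifolds. A regular normal to $K$ is orthogonal to the stratum through its base point, and Whitney's condition (a) preserves this in the limit. Thus for every stratum $M$,

$$N_K(z)\ \text{ is orthogonal to the tangent space of } M \text{ at } z,\quad\text{for all } z\in M.\tag{3.1}$$

The graph of $N_K$ is closed and semialgebraic.

Write $jf(v,x)$ for the pair of Taylor polynomials $(T_0,T)$ in Section 2. It lies in a finite-dimensional space $J$. Whether $x$ is feasible, whether it is degenerate, and whether it has growth of order $r$ all depend only on $jf(v,x)$. For growth this is because passing to Taylor polynomials changes the left side of (2.2) by $o(|h|^r)$.

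Let $Z\subset J$ correspond to the feasible, degenerate points without growth of order $r$. By quantifier elimination $Z$ is semialgebraic. It need not be closed. It is, however, a finite union of locally closed sets, and hence the union of an increasing sequence of compact sets $Z_N$. Choose also increasing compact sets $C_N$ with union $V\times\mathbb R^n$.

Call $(v,x)$ an *$N$-point* of $f$ if

$$\begin{gathered}(v,x)\in C_N,\qquad jf(v,x)\in Z_N,\\ f_0(v,x+h)+Ng(v,x+h)\ge f_0(v,x)\quad\text{for all } |h|\le1/N.\end{gathered}\tag{3.2}$$

The alternative of order $r$ holds exactly when $f$ has no $N$-point for any $N$.

Conditions (3.2) involve $f$ and its derivatives only on the compact set

$$C_N'=\{(v,x+h)\mid (v,x)\in C_N,\ |h|\le1\}.$$

They are preserved when $(v,x)$ converges and $f$ converges in the $C^r$ norm on $C'_N$. It follows that, for any closed set $\Gamma$, the data having an $N$-point in $\Gamma$ form a closed subset of $\mathscr C^r$.

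**Lemma 1.** *Fix $F$ of class $C^r$, a $C^\infty$ mapping $\xi:\mathbb R^d\to\mathbb R^n$, and $N$. The functions $f_0$ for which $(f_0,F)$ has an $N$-point on the graph of $\xi$ form a closed, nowhere dense subset of $C^r(V\times\mathbb R^n)$.*

**Proof.** Closedness has just been noted. Take any $f_0$ and any $\varepsilon>0$, and consider the compact set

$$A=\{v\mid (v,\xi(v))\in C_N,\ jf(v,\xi(v))\in Z_N\}.$$

For $v\in A$, condition (2.2) fails at $\xi(v)$ with $c=\varepsilon/(N+1)$. Hence there is an $h$ with $0<|h|\le1/N$ and

$$f_0(v,\xi(v)+h)+Ng(v,\xi(v)+h)<f_0(v,\xi(v))+\varepsilon|h|^r.\tag{3.3}$$

The same $h$ serves for all nearby $v$. By compactness there is a $\delta\in(0,1)$ such that, for every $v\in A$, (3.3) holds for some $h$ with $\delta\le|h|\le1/N$.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ for $|h|\le1$ and to $0$ for $|h|\ge2$. Define

$$\theta_\delta(h)=|h|^r\chi(h)\,[1-\chi(2h/\delta)].$$

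This function is smooth. It vanishes for $|h|\le\delta/2$ and for $|h|\ge2$, and it equals $|h|^r$ for $\delta\le|h|\le1$. Derivatives of order $i$ of $|h|^r$ are $O(|h|^{r-i})$, while those of the two cutoff factors are $O(|h|^{-i})$ uniformly in $\delta$. The derivatives of $\theta_\delta$ through order $r$ are therefore bounded independently of $\delta$.

Fix a smooth function $\beta$ with compact support in $V$ and equal to $1$ on $A$. Set

$$\tilde f_0(v,x)=f_0(v,x)-\varepsilon\beta(v)\,\theta_\delta(x-\xi(v)).\tag{3.4}$$

The perturbation has $C^r$ norm $O(\varepsilon)$ and is supported in a compact set independent of $\varepsilon$. So $\tilde f_0\to f_0$ in the Whitney topology as $\varepsilon\downarrow0$.

Since $\tilde f_0=f_0$ near the graph of $\xi$, the Taylor polynomials along the graph are unchanged. An $N$-point $(v,\xi(v))$ of $(\tilde f_0,F)$ would thus have $v\in A$. But then (3.3) and (3.4) give

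$$\tilde f_0(v,\xi(v)+h)+Ng(v,\xi(v)+h)<\tilde f_0(v,\xi(v))$$

for some $|h|\le1/N$, contrary to (3.2). □

**Proof of Theorem 4.** The set $S$ of pairs $(v,x)\in\mathbb R^d\times\mathbb R^n$ with $x$ feasible and degenerate is semialgebraic, and it does not depend on $f_0$. Decompose it cylindrically into finitely many analytic cells, taking the coordinates of $v$ first.

A cell that meets $V\times\mathbb R^n$ has a finite nonempty fiber. It is therefore the graph of an analytic mapping on a submanifold of $\mathbb R^d$. Near each point of its domain, such a mapping agrees with a $C^\infty$ mapping defined on all of $\mathbb R^d$. Hence $S\cap(V\times\mathbb R^n)$ is covered by the graphs of countably many $C^\infty$ mappings $\xi_\nu:\mathbb R^d\to\mathbb R^n$.

Every $N$-point lies in $S$. The alternative thus holds for every $f_0$ outside the countably many nowhere dense sets that Lemma 1 associates with the pairs $(\xi_\nu,N)$. □

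**Lemma 2.** *Let $\mathscr P$ be the space of polynomial mappings $F:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ of degree at most $D$, where $D\ge2d+1$. For a dense set of $F\in\mathscr P$, no $v\in\mathbb R^d$ has more than $d$ degenerate feasible points.*

**Proof.** By (3.1), the pairs $(z,y)$ with $z\in K$, $y\in\operatorname{span}N_K(z)$ and $|y|=1$ form a semialgebraic set of dimension at most $m-1$. For each such pair, the equation $B^{\mathsf T}y=0$ imposes $n$ independent linear conditions on an $m\times n$ matrix $B$. The values $(z,B)$ of $(F,\nabla_xF)$ that signify a degenerate feasible point therefore form a set of codimension at least $n+1$.

Fix $v$ and distinct points $x^0,\dots,x^d$. The linear map

$$F\mapsto\big(F(v,x^i),\nabla_xF(v,x^i)\big)_{i=0}^d$$

is surjective on $\mathscr P$. Indeed, an affine mapping multiplied by $\prod_{j\ne i}|x-x^j|^2$ can be given any value and Jacobian at $x^i$, while both vanish at the other points.

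Consequently the set of $(F,v,x^0,\dots,x^d)$ for which the $x^i$ are distinct, feasible and degenerate has dimension at most

$$\dim\mathscr P+d+(d+1)n-(d+1)(n+1)=\dim\mathscr P-1.$$

Its projection on $\mathscr P$ is nowhere dense. □

**Proof of Theorem 3.** The data having an $N$-point form a closed set, and it suffices to show that this set has no interior. Take any $f$, and fix a smooth function $\gamma$ with compact support in $V\times\mathbb R^n$ that equals $1$ near $C_N'$.

By the Weierstrass theorem and Lemma 2, $F$ can be approximated in the $C^r$ norm on the support of $\gamma$ by a polynomial mapping $\tilde F$ to which Theorem 4 applies. That theorem supplies $\tilde f_0$ arbitrarily near $f_0$ such that $\tilde f=(\tilde f_0,\tilde F)$ has no $N$-point.

The data $f+\gamma(\tilde f-f)$ coincide with $\tilde f$ near $C'_N$, so they have no $N$-point either. Since $\gamma$ is fixed and has compact support, they can be made to lie in any given Whitney neighborhood of $f$. □

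## 4. Estimates for the difference quotients

Throughout this section $f\in\mathscr C^r$ is inf-bounded and $v$ is a Lipschitz point. Let $\kappa$ be a Lipschitz constant for $\bar p$ near $(0,v)$. Any $x'$ satisfies $F(v',x')+u\in K$ for some $u$ with $|u|=g(v',x')$. Hence there is a $\delta>0$ such that

$$f_0(v',x')+\kappa g(v',x')\ge p(v')\quad\text{when } |v'-v|\le\delta,\ g(v',x')\le\delta.\tag{4.1}$$

Also, if $v'$ is near $v$, $v^j\to v'$ and $x^j\in X(v^j)$, then inf-boundedness and the continuity of $p$ show that $\{x^j\}$ is bounded, with all its cluster points in $X(v')$.

By (4.1), each $x\in X(v)$ is calm. At $z\in K$, the limiting subgradients of $\operatorname{dist}(\cdot,K)$ are the elements of $N_K(z)$ of norm at most $1$ [20, Example 8.53]. The chain rule [20, Theorem 10.6] therefore gives $Y^1(v,x)\neq\emptyset$.

Similarly, suppose $p$ is differentiable at a point $v'$ near $v$, and let $x'\in X(v')$. Then $(v',x')$ locally minimizes $f_0+\kappa g-p$, so $(\nabla p(v'),0)$ is a subgradient of $f_0+\kappa g$ there. Applying the chain rule and then taking limits of gradients, we get for all $v'$ near $v$

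$$\partial p(v')\subset\operatorname{co}\{\nabla_vl(v',x',y')\mid x'\in X(v'),\ y'\in Y^1(v',x'),\ |y'|\le\kappa\}.\tag{4.2}$$

We shall also use the expansions

$$\begin{aligned}f_0(v+tk',x+h)&=T_0(h)+ta_0+o(t),\\ F(v+tk',x+h)&=T(h)+ta+o(t),\end{aligned}\tag{4.3}$$

valid when $t\downarrow0$, $k'\to k$ and $|h|^r=O(t)$. Let $p^+(v;k)$ denote the upper limit of the quotient in (1.1).

**Lemma 3.** *For every $x\in X(v)$, one has $p^+(v;k)\le q^r(v,x;k)$.*

**Proof.** Let $\tau$ be attainable at $x$, and choose $R$ with $|h^j|^r\le Rt_j$ in (2.4). The function

$$t\mapsto\min\{e_\tau(t,h)/t\mid |h|^r\le Rt\}$$

is semialgebraic, so it has a limit in $[0,\infty]$ as $t\downarrow0$. By (2.4) the limit is $0$. Thus for *all* small $t>0$ we can choose $h(t)$ with $|h(t)|^r\le Rt$ and $e_\tau(t,h(t))=o(t)$.

Applying (4.1) and (4.3) at $(v+tk,x+h(t))$, we obtain $p(v+tk)\le p(v)+t\tau+o(t)$. Since $p$ is Lipschitz near $v$, it follows that $p^+(v;k)\le\tau$. □

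**Proof of Theorem 5.** Let $v^j=v+t_jk^j$ and $x^j\in X(v^j)$, where $t_j\downarrow0$ and $k^j\to k$. Along a subsequence,

$$x^j\to x\in X(v),\qquad [p(v^j)-p(v)]/t_j\to\tau\in\mathbb R.$$

When bounded multipliers $y^j$ are given, we may suppose also that $y^j\to y$, and then $y\in Y^1(v,x)$. We shall prove:

(i) $\tau$ is attainable at $x$;

(ii) when the $y^j$ are given, $\tau=\nabla_vl(v,x,y)\cdot k$.

These suffice. Indeed, (i) and Lemma 3 yield

$$\tau\le p^+(v;k)\le\inf_{x'\in X(v)}q^r(v,x';k)\le q^r(v,x;k)\le\tau.$$

So every cluster value of the difference quotients equals $p^+(v;k)$, and (2.5) holds. Then (ii) gives (2.6), and semismoothness follows from (2.6) and (4.2).

Write $\bar z=F(v,x)$ and $z^j=F(v^j,x^j)$.

*Case 1: $x$ is nondegenerate.* By (2.1), the range of $\nabla_xF(v,x)$ and the subspace $L=N_K(\bar z)^\perp$ together span $\mathbb R^m$. Choose $w$ such that

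$$b=a+\nabla_xF(v,x)w\in L.$$

Both $b$ and $-b$ lie in the polar of $N_K(\bar z)$, which is the regular tangent cone [20, Theorem 6.28]. By the definition of that cone,

$$\operatorname{dist}(\bar z+t_jb,K)=o(t_j),\qquad\operatorname{dist}(z^j-t_jb,K)=o(t_j).\tag{4.4}$$

Put $\tau_0=a_0+\nabla_xf_0(v,x)\cdot w$. The choice $h^j=t_jw$ shows that $\tau_0$ is attainable, so $\tau\le\tau_0$ by Lemma 3. On the other hand, continuous differentiability gives

$$f_0(v,x^j-t_jw)=p(v^j)-t_j\tau_0+o(t_j),\qquad F(v,x^j-t_jw)=z^j-t_jb+o(t_j).$$

From (4.1) and (4.4) we get $p(v)\le p(v^j)-t_j\tau_0+o(t_j)$, that is, $\tau\ge\tau_0$. This proves (i). Any $y\in Y^1(v,x)$ has $y\cdot b=0$, and hence $a_0+y\cdot a=\tau_0$. This proves (ii).

*Case 2: $x$ has growth of order $r$.* Let $h^j=x^j-x$. Both $f_0(v,x^j)-f_0(v,x)$ and $g(v,x^j)$ are $O(t_j)$, so (2.2) gives $|h^j|^r=O(t_j)$. Define

$$\rho_0(t,h)=T_0(h)-T_0(0)+ta_0-t\tau,\qquad \rho(t,h,z)=T(h)+ta-z.$$

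By (4.3), $\rho_0(t_j,h^j)$ and $\rho(t_j,h^j,z^j)$ are $o(t_j)$. This proves (i).

For (ii) we use curve selection, in the manner of [4]. Let $G(h,y')=\nabla T_0(h)+\nabla T(h)^{\mathsf T}y'$. Since $\nabla_xl(v^j,x^j,y^j)=0$, we have

$$|h^j|\,|G(h^j,y^j)|=o(t_j).$$

For $r\ge2$ this is because $G(h^j,y^j)=O(t_j)+o(|h^j|^{r-1})$. For $r=1$ it is because $|h^j|=O(t_j)$ and $G(h^j,y^j)\to0$.

The point $(0,0,\bar z,y,0)$ therefore lies in the closure of the semialgebraic set of all $(t,h,z,y',\eta)$ satisfying

$$t>0,\quad z\in K,\quad y'\in N_K(z),\quad |\rho_0|+|\rho|+|h|\,|G|\le\eta t.\tag{4.5}$$

There is consequently a semialgebraic arc $\sigma\mapsto(t,h,z,y',\eta)$, analytic near $\sigma=0$, that starts at this point and satisfies (4.5) for small $\sigma>0$. For such $\sigma$ the point $z(\sigma)$ stays in one stratum, so $y'\cdot\dot z=0$ by (3.1). Differentiation along the arc now gives

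$$\dot\rho_0+y'\cdot\dot\rho=G\cdot\dot h+(a_0+y'\cdot a-\tau)\,\dot t.\tag{4.6}$$

Every analytic mapping $\varphi$ with $\varphi(0)=0$ satisfies $\sigma|\dot\varphi|=O(|\varphi|)$. Hence, by (4.5), the quantities $\sigma\dot\rho_0$, $\sigma\dot\rho$ and $\sigma G\cdot\dot h$ are all $o(t)$. But $\sigma\dot t/t$ tends to a positive integer. Multiplying (4.6) by $\sigma/t$ and letting $\sigma\downarrow0$, we find that $a_0+y\cdot a=\tau$, which is (ii). □

## 5. Two examples

We return to the standard case with $r=2$. The first example shows that (SO) cannot be dropped from Theorem 1(a), that (1.6) cannot be replaced by (1.5), and that the residual set cannot be taken open.

**Example 1.** Let the variables be $(x,\zeta)\in\mathbb R^2\times\mathbb R$. Let the parameter $v=(v_1,v_2,v_3)$ be a triple of polynomials in $x$ of degree at most $2$, ranging over the open ball $V$ of small radius $3\eta$ about

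$$Q=(x_2^2-x_1^2,\ x_1^2+x_2^2,\ 0).$$

Consider the problem of minimizing $\zeta$ subject to $v_i(x)-\zeta\le0$ for $i=1,2,3$. Its data have an open neighborhood $\mathscr U$ in $\mathscr C^2$, consisting of inf-bounded data that satisfy (MF) at every feasible point, with the following properties.

(a) For each $f\in\mathscr U$ there is a $v$ at which (1.5) is false and the optimal solution violates (LI).

(b) For each $f\in\mathscr U$ there is a $v$ and a feasible point, with nonempty multiplier set, that violates both (LI) and (SO).

(c) For a dense set of $f\in\mathscr U$, some derivative $p'(v;k)$ does not exist.

**Proof.** If $\mathscr U$ is small, then $\partial f_0/\partial\zeta>\frac12$ and $\partial f_i/\partial\zeta<-\frac12$ for $i\ge1$. This gives (MF). Let $\phi_i(v,x)$ be the value of $f_0$ at the unique $\zeta$ where $f_i=0$. The $i$th constraint is equivalent to $\phi_i-f_0\le0$, and where it is active the gradients of $f_i$ and $\phi_i-f_0$ are positively proportional. Moreover,

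$$p(v)=\min_x\max_i\phi_i(v,x).$$

By shrinking $\mathscr U$ we can make $\phi_i(v,x)-v_i(x)$ uniformly small together with its first two derivatives. In particular we may assume that $\nabla^2_{xx}\phi_2$ is everywhere at least the identity, and that the second-order Taylor polynomial of $\phi(v,\cdot)$ at $0$ is within $\eta$ of $v$. By Brouwer's theorem, every triple $P$ with $|P-Q|\le\eta$ occurs as this Taylor polynomial for some $v$ with $|v-Q|\le2\eta$.

The matrix $\nabla_v\phi(v,0)$ has full row rank, so we can choose $k$ with $\nabla_v\phi(v,0)k=(0,0,1)$. Suppose that $\phi(v,0)=0$ and that $\max_i\phi_i(v,x)>0$ for $x\ne0$. Then $p(v)=0$, and for any compact neighborhood $U$ of $0$

$$p(v+tk)=\min_{x\in U}\max\{\phi_1(v,x),\ \phi_2(v,x),\ \phi_3(v,x)+t\}+o(t),\tag{5.1}$$

because the minimizers on both sides tend to $0$.

For (a), take $P=(Q_1,Q_2,-\lambda|x|^2)$ with small $\lambda>0$. Then $\phi_2(v,x)\ge\frac12|x|^2$, and (5.1) yields

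$$p'(v;k)=\min_w\max\{|w|^2,\ 1-\lambda|w|^2\}=\frac1{1+\lambda}.$$

All the gradients $\nabla_x\phi_i(v,0)$ vanish, so (LI) fails. By linear programming duality, the right side of (1.5) is the value of the linearized problem, which is $1$.

For (b), take $P=Q+\varepsilon(x_2,-x_2,0)$ with small $\varepsilon>0$, so that

$$\max\{P_1,P_2\}=x_2^2+|\varepsilon x_2-x_1^2|.\tag{5.2}$$

At $x=0$ there is a multiplier because $\nabla_x\phi_3=0$, and (LI) fails because $\nabla_x(\phi_1+\phi_2-2\phi_3)=0$. Along the parabola $\varepsilon x_2=x_1^2$ we have $\max_i\phi_i=o(|x|^2)$. Since (SO) implies quadratic growth, it fails too.

For (c), we may start from $f\in\mathscr U$ of class $C^\infty$, as such data are dense. Then $f_i=e_i(\phi_i-f_0)$ with $e_i$ smooth and positive. A $C^2$-small change $\Delta_i$ in $\phi_i$, supported in a fixed compact set, is produced by adding $e_i\Delta_i$, cut off for large $|\zeta|$, to $f_i$. It is therefore enough to modify $\phi$. The changes below are understood to be multiplied by a fixed cutoff in $v$ equal to $1$ near $\{|v-Q|\le2\eta\}$.

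Take $P$ and $v$ as in (b). The remainder $\phi(v,\cdot)-P$ vanishes to second order at $0$, and its third derivatives near $0$ are bounded independently of $\varepsilon$. Subtracting it, with a cutoff at scale $\varepsilon$, changes $\phi$ by $O(\varepsilon)$ in $C^2$ and makes $\phi(v,x)=P(x)$ for $|x|\le3\varepsilon$. The data remain in $\mathscr U$, so

$$\phi_2(v,x)\ge\tfrac12|x|^2-\varepsilon|x|>0\quad\text{for } |x|>2\varepsilon.$$

Together with (5.2), this shows that $\max\{\phi_1,\phi_2\}>0$ for all $x\ne0$.

Now keep $\varepsilon$ fixed, and put

$$\sigma=x_1^4/\varepsilon^2,\qquad\vartheta(\sigma)=\sin^2\log\log(1/\sigma).$$

Near $x=0$ the function $\sigma\vartheta(\sigma)$ is $C^2$, and it vanishes to second order at $0$. An arbitrarily $C^2$-small further change therefore makes $\phi_3(v,x)=-\sigma\vartheta(\sigma)$ near $0$. For small $x_1$, the minimum of (5.2) over $x_2$ is $\sigma$. Also $\sigma\vartheta(\sigma)=\sigma\vartheta(t)+o(t)$ uniformly for $0\le\sigma\le t$. Hence (5.1) becomes

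$$p(v+tk)=\min_{0\le\sigma\le t}\max\{\sigma,\ t-\sigma\vartheta(\sigma)\}+o(t)=\frac{t}{1+\vartheta(t)}+o(t).$$

The difference quotient oscillates between $\frac12$ and $1$. □

The second example shows that (LI) cannot be dropped from Theorem 1(a), even for global minimizers.

**Example 2.** Let $m=0$, $n=1$ and $V=\mathbb R^2$. Every $f_0$ near $x^4+v_1x^2+v_2x$ in $\mathscr C^2$ has, for some $v\in[-1,1]^2$, an optimal solution violating (SO).

**Proof.** On the sides $v_1=1$ and $v_2=\pm1$ of the square, the polynomial has a unique minimizer, at which its second derivative is positive. This persists for nearby $f_0$. Also $\partial^2f_0/\partial v_2\partial x>0$, so optimal solutions are nonincreasing in $v_2$.

Suppose (SO) holds at every optimal solution over the square. Then each $X(v)$ is finite, and the $v$ for which it is a singleton form a relatively open set. The set

$$A=\{v_1\in[-1,1]\mid X(v_1,v_2)\text{ is not a singleton for some } v_2\in[-1,1]\}$$

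is therefore closed, and $1\notin A$.

Call $\bar x$ a *gap* for $v_1$ if it lies strictly between $X(v_1,1)$ and $X(v_1,-1)$ but is not optimal for any $v_2\in[-1,1]$. By monotonicity and finiteness, each $v_1\in A$ has a gap. Conversely, a gap forces $v_1\in A$, since $X(v_1,\cdot)$ is continuous when it is single-valued. A gap for $v_1$ remains a gap for nearby values, so $A$ is relatively open. Finally, $0$ is a gap for $v_1=-1$. Thus $A$ is a nonempty proper subset of $[-1,1]$ that is both open and closed, which is impossible. □
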